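# Pruning without Recursion: Static Filters Nearly Match Monotone Pruning for Datalog in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Static filtering* optimises a Datalog program by adding fixed conditions to its rules, whereas dynamic methods such as magic sets use recursion over the data to decide which rule applications are needed. We show that the advantage of dynamic methods almost disappears in the worst case, once filters may be unions of conjunctive queries over the input. Consider a positive program whose built-ins are equalities and unary tests, and any monotone way of pruning its rule applications that preserves the output. For every $\varepsilon>0$, some static filter has a worst-case number of rule applications whose exponent is at most $\varepsilon$ larger. One filter achieves this under all bounds on a given finite set of statistics, such as cardinalities, degrees, $\ell_p$-norms and join sizes, where bounds are read up to subpolynomial factors. Against methods that preserve all proofs, the result also holds with dense order comparisons. If only the database size is bounded, the loss is a constant factor. For cardinalities and single-column degrees, we obtain corresponding running times. In general, neither $\varepsilon$ nor a restriction on built-ins can be avoided.

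## 1 Introduction

Rule engines often spend much of their time on inferences that no output depends on. Two remedies date back to the 1980s. *Static filtering*, due to Kifer and Lozinskii [14], adds fixed conditions to the existing rules. *Magic sets* [5] add new recursive rules that work out from the data which inferences are in demand.

Hanisch and Krötzsch [13] recently generalised static filtering to arbitrary filter predicates, which may include relations of the input database. Their rewritings keep the structure of rules and proofs, and they never increase the number of rule applications. The choice of filter predicates is left to the implementer. How good can the method become with the right choice, and how much is lost by giving up recursion?

**Example 1.** The following program finds the nodes that are reachable from $\mathtt a$:
$$
\begin{aligned}
\mathit{tc}(x,y)&\leftarrow e(x,y)\\
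\mathit{tc}(x,z)&\leftarrow \mathit{tc}(x,y)\wedge \mathit{tc}(y,z)\\
\mathit{out}(y)&\leftarrow \mathit{tc}(\mathtt a,y)
\end{aligned}
$$
A derived fact $\mathit{tc}(x,y)$ occurs in a proof of an output exactly if $x$ is $\mathtt a$ or is reachable from $\mathtt a$. Magic sets can detect this, but no non-recursive condition expresses it. On the other hand, even perfect knowledge of relevance leaves $\Theta(m^3)$ rule applications on a cycle of length $m$ through $\mathtt a$. Adding the filter $x=\mathtt a\wedge e(y,z)$ to the second rule discards redundant proofs, preserves the output, and leaves $O(m)$ applications on every graph with $m$ edges.

Static filters therefore cannot imitate dynamic methods on each individual database. We compare the two by the standard used for join algorithms [3, 4, 17], namely the worst case over all databases with given statistics. As competitors we admit all *monotone* pruning strategies, which never withdraw a rule application when facts are added to the input. They include magic sets, the filter of Example 1, and an oracle for relevance. They need not be computable.

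Our main result is that, for programs with equalities and unary built-ins, each such strategy is matched by a static filter up to an arbitrarily small loss in the exponent. The filter predicates are conjunctive queries over the input. The rewriting depends on the strategy and on which statistics are considered, but neither on the data nor on the values of the statistics. Table 1 gives an overview.

**Table 1.** Worst-case loss of static filtering in the number of rule applications, for inputs of size $m$

| Built-ins | Competitor | Bounds on the data | Loss | |
|---|---|---|---|---|
| equality, unary | any monotone strategy | size | $O(1)$ | Thm 8 |
| equality, unary | any monotone strategy | statistics, up to $m^{o(1)}$ | $\varepsilon$ in the exponent | Thm 10 |
| $=,\neq,<,\le$ on $\mathbb Q$ | relevance oracle | as in the rows above | as above | Thms 8, 10 |
| none | relevance oracle | statistics, up to $m^{o(1)}$ | $\varepsilon=0$ can fail | Prop. 15 |
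| arbitrary | relevance oracle | size | can be $\Omega(\sqrt m)$ | Prop. 16 |

We first show how to extract static filters from a strategy (Section 3), and analyse them when only the size of the database is known (Section 4). Section 5 contains the main theorem and its consequences for size bounds and running time. We then establish the limits of the approach (Section 6) and discuss related work (Section 7). Full proofs are in the appendix.

## 2 Preliminaries

**Rules and programs.** Constants come from a countably infinite set. A program $P$ is a finite set of Datalog rules without negation. It uses *IDB predicates*, some of which are *output predicates*, as well as *data predicates* and *built-ins*. Only IDB predicates occur in rule heads, and built-ins have a fixed interpretation. Every variable of a rule must occur in a data or IDB atom of its body. We fix $w\ge1$ that bounds the number of variables per rule and the arity of data predicates.

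A *database* $D$ is a finite set of facts for the data predicates of $P$. A *match* over $D$ is a pair $\mu=(\rho,\sigma)$ of a rule and an assignment to its variables that satisfies the body in the least model. Matches are what we called rule applications above. A *proof tree* is a finite tree of matches in which each IDB body atom of a node is the head of a corresponding child. Running times refer to a fixed program, with unit cost for testing a built-in.

**Built-ins.** We call $P$ a *selection program* if its built-ins are equality and arbitrary unary predicates, such as $x\le5$ or a regular expression test. The *colour* of a constant is the set of unary built-ins of $P$ that it satisfies. We call $P$ a *comparison program* if the constants are the rational numbers and the built-ins are $=,\neq,<,\le$.

We fix a finite non-empty set $C_0$ that contains the constants of $P$ and of the statistics under consideration. For selection programs, it also contains all finite colour classes. A *homomorphism* $h\colon E\to D$ between databases is a map on constants that fixes $C_0$ and satisfies $h(E)\subseteq D$. It need not respect built-ins. We write $h(\rho,\sigma)=(\rho,h\circ\sigma)$.

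**Strategies and filters.**

**Definition 2.** A *strategy* $K$ assigns to every database $D$ a set $K(D)$ of matches, such that every output fact over $D$ has a proof tree with all its matches in $K(D)$. It is *monotone* if $D\subseteq D'$ implies $K(D)\subseteq K(D')$.

The cost of $K$ on $D$ is $|K(D)|$. This is the number of ground rules that $K$ uses, and it bounds the number of derived facts. The monotone strategy $\mathsf{Rel}$ consists of the *relevant* matches, which occur in some proof tree of an output fact. A strategy is *proof-preserving* if it contains $\mathsf{Rel}$ on every database. Magic sets give a monotone, proof-preserving strategy, consisting of the matches for which some adorned copy of the rule fires. We do not charge it for its auxiliary rules.

A *static filter* $\varphi$ assigns to each rule $\rho$ a union of conjunctive queries $\varphi_\rho$ over data predicates and built-ins, with free variables from $\rho$. In the terminology of [13], each conjunctive query is a filter predicate. Let $\varphi(D)$ be the set of pairs $(\rho,\sigma)$ such that $\sigma$ satisfies $\varphi_\rho$ in $D$. Adding $\varphi_\rho$ to the body of each rule $\rho$ yields a program whose matches we denote by $K_\varphi(D)$, so $K_\varphi(D)\subseteq\varphi(D)$. The filter is *correct* if this program has the same outputs as $P$ on all databases. In that case $K_\varphi$ is a monotone strategy.

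**Statistics.** A *statistic* $s$ consists of a number $p\in[1,\infty]$ and a conjunctive query $\psi(\boldsymbol x,\boldsymbol y)$ over data predicates, whose free variables are distinct and occur in its atoms. Its value $s(D)$ is the $\ell_p$-norm of the degree sequence
$$\bigl(\,|\{\boldsymbol d \mid D\models\psi(\boldsymbol c,\boldsymbol d)\}|\,\bigr)_{\boldsymbol c}.$$
This covers cardinalities, numbers of distinct values, maximal degrees [3] and degree norms [2], both of input relations and of their joins. We also regard the size $|D|$ as a statistic, and every finite set $S$ of statistics is assumed to contain it.

A *profile* is a vector $b\in\mathbb R_{\ge0}^S$. It is *normalised* if its entry for the size is $1$. A database $D$ *meets $b$ at scale $m$* if $s(D)\le m^{b_s}$ for all $s\in S$. By $b+\delta$ we denote the result of adding $\delta$ to each entry.

**Definition 3.** Let $F$ map databases to finite sets. With $m$ ranging over the reals, put
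$$
\begin{aligned}
\mathrm{ex}_0(F,b)&=\limsup_{m\to\infty}\ \log_m\max\bigl(\{1\}\cup\{|F(D)| : D\text{ meets }b\text{ at scale }m\}\bigr),\\
\mathrm{ex}(F,b)&=\lim_{\delta\downarrow0}\ \mathrm{ex}_0(F,b+\delta).
\end{aligned}
$$
We call $\mathrm{ex}(F,b)$ the *exponent* of $F$ under $b$.

Bounds are thus read up to factors $m^{o(1)}$. In particular, an entry $0$ for a degree allows subpolynomial degrees and does not express an exact key. Every strategy has exponent at most $w$ under a normalised profile.

## 3 From Strategies to Static Filters

We call $(P,K)$ *eligible* in either of the following cases:

1. $P$ is a selection program and $K$ is a monotone strategy.
2. $P$ is a comparison program and $K=\mathsf{Rel}$.

A cost guarantee relative to $\mathsf{Rel}$ also holds relative to every other proof-preserving strategy, monotone or not.

A strategy may treat isomorphic databases differently, for example by hashing constants. We first isolate the situations in which it keeps a match under many renamings.

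**Definition 4.** A *pattern* $(E,\mu)$ is a database $E$ with a match $\mu$ over $E$. Let $V_E$ be the set of constants of $E$ outside $C_0$, and let $G_E$ be the graph on $V_E$ that joins constants occurring in a common fact. A *box of side $t$* is a family $(A_v)_{v\in V_E}$ of pairwise disjoint sets of $t$ constants outside $C_0$. Its *points* are the maps $g$ that fix $C_0$ and satisfy $g(v)\in A_v$ for all $v\in V_E$.

The pattern is *forced* for $K$ if, for every $t$, there is a box of side $t$ whose points all satisfy $g(\mu)\in K(g(E))$. Let $\mathcal W_K$ be the set of forced patterns for which $G_E$ has treewidth at most $w$.

Forced patterns give lower bounds on the cost of $K$, since a monotone strategy must keep $g(\mu)$ on every database that contains $g(E)$. They also suffice to compute the output.

**Lemma 5.** *Let $(P,K)$ be eligible. Every output fact over a database $D$ has a proof tree in which each match is of the form $h(\mu)$, for some $(E,\mu)\in\mathcal W_K$ and homomorphism $h\colon E\to D$. If $K=\mathsf{Rel}$, then every proof tree of an output fact has this property.*

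To turn the infinitely many patterns into a finite filter, we describe them in a finite logic. For $d\ge w$, let $\mathbf F^d$ consist of the formulas of quantifier rank at most $d$ that are built from data atoms and equalities using $\wedge$ and $\exists$, with constants from $C_0$. Let $\mathbf F^{\mathrm{pr}}$ consist of equalities and *projections*, which are single data atoms with some variables quantified, again with constants from $C_0$. Over the variables of a rule, each of these logics has finitely many formulas up to equivalence.

**Definition 6.** Let $L$ be $\mathrm{pr}$ or a number $d\ge w$. The *$L$-type* of a pattern $(E,(\rho,\sigma))$ is the conjunction of all formulas of $\mathbf F^L$ that $\sigma$ satisfies in $E$. The static filter $\varphi^L$ assigns to $\rho$ the disjunction of the $L$-types of all patterns in $\mathcal W_K$ with rule $\rho$.

Each type restricts all variables to constants from the database or from $C_0$, so $\varphi^L(D)$ is finite.

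**Proposition 7.** *If $(P,K)$ is eligible, then $\varphi^L$ is correct. If $K=\mathsf{Rel}$, then $\varphi^L$ is the strongest proof-preserving filter among the positive Boolean combinations of $\mathbf F^L$, and it can be computed from $P$, $C_0$ and $L$. For selection programs, the computation assumes that the colours of the members of $C_0$ and the list of infinite colour classes are given.*

## 4 Optimality for a Given Database Size

If only the size of the input is known, then projections of input relations are already enough. Let $\mathrm{wc}(F,m)=\max\{|F(D)| : |D|\le m\}$.

**Theorem 8.** *If $(P,K)$ is eligible, then $\mathrm{wc}(\varphi^{\mathrm{pr}},m)=O(\mathrm{wc}(K,m))$. Moreover, the outputs of $P$ on a database of size $m$ can be computed in time $O\bigl((m+\mathrm{wc}(K,m))\log m\bigr)$.*

The proof applies the bound of Atserias, Grohe and Marx [4] to each type. A database that is equally hard for $K$ arises from a pattern by duplicating the constants of its match and leaving all other constants fixed.

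## 5 Optimality under Data Statistics

The hard databases of Section 4 contain constants of very high degree. If the statistics exclude these, projections are too weak.

**Example 9.** Consider the rules $p(x,y)\leftarrow u(x)\wedge u(y)$ and $\mathit{out}(x)\leftarrow p(x,y)\wedge e(x,z)\wedge e(z,y)$. If the input has size $m$ and $e$ has out-degree at most $m^{0.1}$, then only $O(m^{1.1})$ matches are relevant. For the first rule, $\varphi^{\mathrm{pr}}$ accepts every match in which $x$ has a successor and $y$ has a predecessor. On a long path, this can leave $\Omega(m^2)$ matches.

Here a single join repairs the filter. In a recursive program, however, relevance depends on joins of unbounded size, and a fixed filter sees only a bounded part of them. Our main theorem says that the unseen part hardly affects the worst case.

**Theorem 10.** *Let $(P,K)$ be eligible, let $S$ be a finite set of statistics, and let $\varepsilon>0$. There is a number $d$ such that the correct static filter $\varphi^d$ satisfies*
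$$\mathrm{ex}(K_{\varphi^d},b)\ \le\ \mathrm{ex}(\varphi^d,b)\ \le\ \mathrm{ex}(K,b)+\varepsilon$$
*for every normalised profile $b$. For rational $\varepsilon,\beta>0$, a number $d$ that works for all normalised profiles with entries at least $\beta$ can be computed from $P$, $S$, $\varepsilon$ and $\beta$.*

For a selection program and a normalised profile, the infimum of the exponents of all monotone strategies is therefore equal to the infimum over correct static filters.

**Amplifying a database.** Suppose that the filter accepts many assignments on $D$, although $K$ may keep none of them. We construct a larger database that has almost the statistics of a Cartesian power of $D$, and on which $K$ must keep every combination of assignments accepted by one disjunct.

Each coordinate of the power is allowed to ignore a part of the pattern. What remains must be simple enough for the filter to verify, and each constant of the pattern must be ignored in only a small fraction of the coordinates. Such parts exist by the following known result. Recall that a graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest, with at most $d$ vertices per branch, such that every edge joins two vertices of one branch.

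**Lemma 11** (Dvořák and Sereni [10, Theorem 28]). *There is a computable function $r_w(k)$, polynomial in $k$ for fixed $w$, with the following property. For every $k\ge1$ and every graph $G$ of treewidth at most $w$, there is a random vertex set $Z$ such that $G-Z$ always has treedepth at most $r_w(k)$, and $\Pr[v\in Z]\le1/k$ for every vertex $v$.*

Let $\ell\ge w$ bound the number of variables in each query of $S$, and let $K_\rho(D)$ be the set of matches of rule $\rho$ in $K(D)$.

**Lemma 12.** *Let $(P,K)$ be eligible, let $k\ge1$ and $d\ge\max(w,r_w(k))$, and let $q$ be a disjunct of $\varphi^d_\rho$. There is a constant $c$ with the following property. For every database $D$ and infinitely many $N$, there is a database $D_N$ with*
$$|K_\rho(D_N)|\ge|q(D)|^N\qquad\text{and}\qquad s(D_N)\le c\cdot\Bigl(\max(1,s(D))\cdot|\Delta|^{\ell^2/k}\Bigr)^N\quad\text{for all }s\in S,$$
*where $\Delta$ consists of $C_0$ and the constants of $D$.*

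Theorem 10 follows from this lemma by a continuity argument. The argument never determines the value of an exponent, so it also applies to statistics for which no tight size bound for joins is known.

**Size bounds for recursive queries.** The proof treats each rule separately. It therefore also relates the worst-case size of a recursive query to that of a non-recursive one.

**Corollary 13.** *Let $p$ be an IDB predicate of a selection or comparison program. For every finite $S$ and $\varepsilon>0$, there is a union of conjunctive queries that contains $p$ on every database, and whose exponent exceeds that of $p$ by at most $\varepsilon$ under every normalised profile.*

**The cost of checking filters.** Theorem 10 counts matches and ignores the time needed to evaluate the filter. For common statistics, we can account for this time as well. A statistic is *simple* if it is the size, or if $p=\infty$, its query is a single atom with distinct variables (some possibly quantified), and $\boldsymbol x$ has at most one variable. On graph data, this includes all cardinalities, numbers of distinct values, and maximal in- and out-degrees of input relations.

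**Theorem 14.** *Let $(P,K)$ be eligible, let $b$ be a normalised profile for simple statistics, and let $\varepsilon>0$. On databases that meet $b$ at scale $m$, the outputs of $P$ can be computed in time $O\bigl(m^{\max(1,\mathrm{ex}(K,b))+\varepsilon}\bigr)$.*

## 6 Limits of Static Filtering

Monotonicity cannot be dropped from our results. For the rule $\mathit{out}()\leftarrow u(x)\wedge v(y)$, an unrestricted strategy may keep a single match. A monotone one must keep them all, since each match is the only one over some database of two facts.

The next two results apply to all static filters, even those that use arbitrary built-ins not found in the program. First, the loss in Theorem 10 cannot be avoided.

**Proposition 15.** *There are a program without built-ins and a normalised profile $b$ such that $\mathrm{ex}(\mathsf{Rel},b)\le3/2$, but $\mathrm{ex}(K_\varphi,b)>3/2$ for every correct static filter $\varphi$.*

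Second, built-ins that take structured values apart can cause a polynomial gap, even if only the size of the input is bounded.

**Proposition 16.** *There is a program with decidable built-ins such that $\mathrm{wc}(\mathsf{Rel},m)\le m^{3/2}$, but $\mathrm{wc}(K_\varphi,m)=\Omega(m^2)$ for every correct static filter $\varphi$.*

## 7 Related work

**Comparison with earlier static filtering.** Kifer and Lozinskii [14] show that their algorithm is optimal within a class of methods that propagate data-independent selections. Levy and Sagiv [16] use order constraints to identify facts that are irrelevant on all databases. These guarantees do not involve data-dependent competitors. Hanisch and Krötzsch [13] introduce the general filter predicates that we build on, and they study the cost of computing filters over a given set of them. We ask which set suffices. Our filters consult the input, which goes beyond the conditions of [14], and we do not claim that the propagation algorithm of [13] finds them.

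**Comparison with magic sets.** Hanisch and Krötzsch regard static filtering and magic sets as complementary. Our results agree with this for individual databases. In the worst case, however, magic sets are one of the strategies that Theorems 8 and 10 match.

**Comparison with size bounds and approximations.** Fattebert et al. [12] bound IDB relations by non-recursive queries made of projected input atoms, and they derive size bounds from edge covers. The upper bound in Theorem 8 uses the same idea. The new element there is the comparison with arbitrary monotone strategies. Their bounds are expressed in the size of the input, whereas Corollary 13 covers the richer statistics that have been studied for non-recursive queries [2, 3].

Chaudhuri and Kolaitis [6] show that large classes of recursive queries have no upper approximation by a union of conjunctive queries with bounded relative error on every database. Corollary 13 shows that an approximation always exists when error is measured by worst-case exponents.

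**Origin of the techniques.** Taking powers to remove constant factors is a standard device. The database of Lemma 12 is related to the one-tolerant powers that Larose, Loten and Tardif [15] use to characterise first-order definable constraint satisfaction problems. The lower bound in the proof of Theorem 14 adapts the replacement of polymatroids by normal ones, due to Abo Khamis et al. [1].

## 8 Conclusions

For positive Datalog with equalities and unary built-ins, recursion in a monotone pruning method improves the worst-case exponent by no more than an arbitrarily small amount. With order comparisons, the same holds for proof-preserving methods. When only the input size is known, it suffices to offer projections of input relations as filter predicates.

The general filters can be very large: our construction bounds their size only by a tower of exponentials whose height grows with $d$. It would be useful to find smaller ones. We also leave open the case of exact keys, running times for statistics that are not simple, strategies that discard proofs in comparison programs, and programs with negation.

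## References

1. M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo, D. Suciu. Bag query containment and information theory. *ACM Trans. Database Syst.* 46(3), 2021.
2. M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu. Join size bounds using $\ell_p$-norms on degree sequences. *Proc. ACM Manag. Data* 2(2), 2024.
3. M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017. arXiv:1612.02503.
4. A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4), 2013.
5. F. Bancilhon, D. Maier, Y. Sagiv, J. D. Ullman. Magic sets and other strange ways to implement logic programs. *PODS*, 1986.
6. S. Chaudhuri, P. G. Kolaitis. Can Datalog be approximated? *J. Comput. Syst. Sci.* 55(2), 1997.
7. S. Chaudhuri, M. Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *J. Comput. Syst. Sci.* 54(1), 1997.
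8. F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43(1), 1986.
9. W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Log. Program.* 1(3), 1984.
10. Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.* 27(4), 2020. arXiv:1907.12634.
11. P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
12. C. Fattebert, Z. Jiang, C. Koch, R. Pichler, Q. Wang. Size bound-adorned Datalog. *Proc. ACM Manag. Data* 4(2), 2026. arXiv:2603.15425.
13. P. Hanisch, M. Krötzsch. Rule rewriting revisited: A fresh look at static filtering for Datalog and ASP. *ICDT*, 2026. arXiv:2601.05108.
14. M. Kifer, E. L. Lozinskii. On compile-time query optimization in deductive databases by means of static filtering. *ACM Trans. Database Syst.* 15(3), 1990.
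15. B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.* 3(4), 2007.
16. A. Y. Levy, Y. Sagiv. Constraints and redundancy in Datalog. *PODS*, 1992.
17. H. Q. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. *J. ACM* 65(3), 2018.

## A Proofs for Section 3

We use the following *box principle*, a standard consequence of [11]. Suppose that each element of a product $B_1\times\dots\times B_n$ of infinite sets carries one of finitely many labels. Then there is a label such that, for every $t$, some product of $t$-element sets $A_i\subseteq B_i$ carries only this label.

**Proof of Lemma 5.** Let $T$ be a proof tree of an output fact $\alpha$ over $D$. For the constants $c\notin C_0$ of $T$, choose pairwise disjoint infinite sets $I_c$ that avoid $C_0$. For a selection program, let $I_c$ consist of constants with the colour of $c$. For a comparison program, let it be an open interval around $c$. In both cases:

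$(*)$ If each constant $c\notin C_0$ in a match of $T$ is replaced by one element of $I_c$, then the built-in atoms of the match remain true.

The nodes whose match uses $c$ induce a forest in $T$. For each component of this forest, choose a separate copy in $I_c$ and substitute it for $c$ throughout the component. Let $T'$ be the resulting tree, let $E$ be the set of its data atoms, and let $h$ map each copy back to its original.

Adjacent nodes use the same copies of the constants they share. By $(*)$, $T'$ is therefore a proof tree over $E$ of an output fact $\alpha'$. Moreover, $h\colon E\to D$ is a homomorphism that maps $T'$ to $T$. Each node uses at most $w$ copies, and the nodes that use a given copy are connected. Hence $G_E$ has treewidth at most $w$.

Choose pairwise disjoint infinite sets $B_v\subseteq I_{h(v)}$ for $v\in V_E$. We consider the maps $g$ that fix $C_0$ and satisfy $g(v)\in B_v$.

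Suppose that $K=\mathsf{Rel}$. By $(*)$, each $g$ turns $T'$ into a proof tree over $g(E)$. So $(E,\mu)\in\mathcal W_K$ for every match $\mu$ of $T'$, and $T$ has the required form.

Otherwise, $P$ is a selection program. Each $g$ is injective and preserves colours, so it maps the matches and proof trees over $E$ bijectively to those over $g(E)$. Thus $X_g=g^{-1}(K(g(E)))$ is a set of matches over $E$ that contains the matches of some proof tree of $\alpha'$. There are finitely many such sets. By the box principle, one set $X$ equals $X_g$ for all points $g$ of arbitrarily large boxes. Hence $(E,\mu)\in\mathcal W_K$ for every $\mu\in X$.

Take a proof tree of $\alpha'$ with matches in $X$. Since $h$ preserves equalities and colours, its image under $h$ is a proof tree of $\alpha$ over $D$, and it has the required form. ∎

**Proof of Proposition 7.** Homomorphisms preserve the formulas of $\mathbf F^L$. Every match $h(\mu)$ as in Lemma 5 therefore satisfies the type of $(E,\mu)$. So $\varphi^L$ is correct, and it is proof-preserving if $K=\mathsf{Rel}$.

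Let $K=\mathsf{Rel}$, and let $\chi$ be a proof-preserving positive Boolean combination of $\mathbf F^L$. For each $(E,\mu)\in\mathcal W_K$, some renaming $g$ satisfies $g(\mu)\in\mathsf{Rel}(g(E))\subseteq\chi(g(E))$. The only built-in of $\chi$ is equality, so $\mu\in\chi(E)$. Hence the type of $(E,\mu)$ implies $\chi$, and so does $\varphi^L$.

Up to equivalence there are finitely many candidates $\chi$, and they can be listed by induction on quantifier rank. The filter $\varphi^L$ is equivalent to the conjunction of those that preserve proofs. It remains to decide this property.

The *shape* of a tuple records which of its entries are equal and which are members of $C_0$, including which members. It also records the colours of the entries or, for comparison programs, their order relative to each other and to $C_0$. We define a program $P^\circ$ without built-ins. For each rule of $P$, and each shape of its variable tuple that satisfies its built-in atoms, we form a rule of $P^\circ$ as follows:

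- identify variables and insert constants as the shape prescribes;
- annotate each IDB predicate with the shape of its arguments;
- delete the built-in atoms.

The outputs of $P^\circ$ are the annotated output predicates. We read its matches as assignments for the original rules.

Every proof tree of $P$ is one of $P^\circ$. Conversely, take a proof tree of $P^\circ$ and instantiate its rules again from the root downwards, using fresh constants that realise the prescribed shapes. This is possible because colour classes outside $C_0$ are infinite, and because $\mathbb Q$ is dense without endpoints. The result is a proof tree of $P$ over its own data atoms, and it maps homomorphically onto the given tree. Since homomorphisms preserve $\chi$, it follows that $\chi$ preserves the proofs of $P$ exactly if it contains the relevant matches of $P^\circ$ on every database.

These matches are definable in Datalog. Add $\mathit{need}_p(\boldsymbol x)\leftarrow p(\boldsymbol x)$ for each output predicate $p$. For each rule $\rho=p(\boldsymbol t)\leftarrow B$ with variables $\boldsymbol z$, add $\mathit{rel}_\rho(\boldsymbol z)\leftarrow\mathit{need}_p(\boldsymbol t)\wedge B$, together with $\mathit{need}_{p'}(\boldsymbol t')\leftarrow\mathit{rel}_\rho(\boldsymbol z)$ for each IDB atom $p'(\boldsymbol t')$ of $B$. Containment of a Datalog query in a union of conjunctive queries is decidable [7]. ∎

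## B Proofs for Section 4

**Proof of Theorem 8.** Consider one of the finitely many disjuncts $q$ of $\varphi^{\mathrm{pr}}$, and a pattern $(E,\mu)\in\mathcal W_K$ of this type. Let $U\subseteq V_E$ be the set of constants outside $C_0$ that $\mu$ uses. By the equalities in $q$, an answer to $q$ is determined by one value for each element of $U$.

For $\alpha\in E$, let $U_\alpha$ be the set of its arguments in $U$. These sets cover $U$. For each non-empty $U_\alpha$, the type $q$ contains the projection of $\alpha$ to $U_\alpha$, which has at most $m$ answers if $|D|\le m$. So $q(D)$ embeds into the join of these projections. By [4], this join has at most $m^\kappa$ tuples, where $\kappa$ is the fractional edge cover number of the sets $U_\alpha$.

By linear programming duality, there are weights $u_v\ge0$ for $v\in U$ that sum to $\kappa$ and satisfy $\sum_{v\in U_\alpha}u_v\le1$ for all $\alpha$. Let $n=m/(|E|+1)$, and assume $n\ge1$. Take a sufficiently large box as in Definition 4. Shrink $A_v$ to $\lfloor n^{u_v}\rfloor$ elements for $v\in U$, and to one element otherwise. Let $D^*$ be the union of $g(E)$ over the remaining points $g$.

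Each fact of $E$ has at most $n$ images, so $|D^*|\le m$. By monotonicity, $K(D^*)$ contains all matches $g(\mu)$, and there are at least $2^{-w}n^\kappa$ of them. Hence $m^\kappa=O(\mathrm{wc}(K,m))$. Summing over all disjuncts proves the first claim.

For the second claim, compute each of the joins in time $O((m+m^\kappa)\log m)$ [17]. Instantiate the rules with the resulting assignments, and keep the instances whose data atoms and built-in atoms hold. Then evaluate this ground program by linear-time Horn propagation [9], after numbering its facts by sorting. It consists of instances of $P$ and contains all of $K_{\varphi^{\mathrm{pr}}}(D)$. By Proposition 7, it derives exactly the outputs of $P$. ∎

## C Proofs for Section 5

**Proof of Lemma 12.** Let $q$ be the $d$-type of $(E,\mu)\in\mathcal W_K$, and let $U\subseteq V_E$ be the set of constants outside $C_0$ that $\mu$ uses.

*Parts that the filter verifies.* Apply Lemma 11 to $G_E-U$. The requirements on the distribution form a linear system with rational coefficients, so it can be chosen rational. For infinitely many $N$, we therefore obtain sets $Z_1,\dots,Z_N\subseteq V_E\setminus U$ such that every constant lies in at most $N/k$ of them, and every graph $G_E-U-Z_j$ has treedepth at most $d$.

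Let $E_j$ consist of the facts of $E$ with no argument in $Z_j$. Read $E_j$ as a conjunctive query, in which each element of $U$ is replaced by a rule variable that $\mu$ maps to it, and the other elements of $V_E$ are existentially quantified. The quantified arguments of a fact form a clique, so they lie on one branch of a forest that witnesses the treedepth. Nesting the quantifiers along this forest gives an equivalent formula of rank at most $d$.

This formula holds for $\mu$ in $E$, so $q$ implies it. The type $q$ also contains all equalities that $\mu$ satisfies. Consequently, for every $\nu\in q(D)$ and every $j$, there is a map
$$h_{j,\nu}\colon V_E\cup C_0\to\Delta\quad\text{that fixes }C_0,\quad\text{with}\quad h_{j,\nu}(\mu)=\nu\quad\text{and}\quad h_{j,\nu}(E_j)\subseteq D.$$
Values that these conditions leave unconstrained are chosen arbitrarily.

*The database.* Take a box of side $|\Delta|^N$ as in Definition 4, and identify $A_v$ with $\{v\}\times\Delta^N$. Each tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_N)\in q(D)^N$ determines the point
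$$g_{\boldsymbol\nu}(v)=\bigl(v,\ h_{1,\nu_1}(v),\dots,h_{N,\nu_N}(v)\bigr).$$
Let $D_N=\bigcup_{\boldsymbol\nu}g_{\boldsymbol\nu}(E)$. We call $v$ the *tag* of the constant $(v,a_1,\dots,a_N)$, and let $\pi_j$ map this constant to $a_j$. A member of $C_0$ is its own tag and is fixed by $\pi_j$.

By monotonicity, $g_{\boldsymbol\nu}(\mu)\in K_\rho(D_N)$. These matches are distinct, since $\pi_j(g_{\boldsymbol\nu}(\mu))=\nu_j$. This proves the first inequality.

*Its statistics.* The tags in a fact $g_{\boldsymbol\nu}(\alpha)$ are the arguments of $\alpha$. Therefore:

$(\dagger)$ If no tag in a fact of $D_N$ belongs to $Z_j$, then $\pi_j$ maps this fact into $D$.

Let $s$ be given by $p$ and $\psi(\boldsymbol x,\boldsymbol y)$. Fix an assignment $\theta$ of tags to all variables of $\psi$, including the quantified ones. Let $R_\theta$ be the set of answers to $\psi$ over $D_N$ that arise from a satisfying assignment with these tags. Let $J$ be the set of those $j$ for which $Z_j$ contains one of the tags. Then $|J|\le\ell N/k$.

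For $j\notin J$, property $(\dagger)$ shows that $\pi_j$ maps $R_\theta$ into $\psi(D)$. A constant with a known tag is determined by its images under $\pi_1,\dots,\pi_N$. Hence $R_\theta$ embeds, injectively on both the $\boldsymbol x$-part and the $\boldsymbol y$-part, into the product of $N-|J|$ copies of $\psi(D)$ and $|J|$ copies of the full relation $\Delta^{|\boldsymbol x|}\times\Delta^{|\boldsymbol y|}$.

Degrees in a product are products of degrees, so the norms of the degree sequences multiply. The full relation has norm at most $|\Delta|^\ell$. The degree sequence of $R_\theta$ therefore has norm at most
$$\max(1,s(D))^{N}\cdot|\Delta|^{\ell^2N/k}.$$
There are at most $(|V_E|+|C_0|)^\ell$ choices of $\theta$, and the triangle inequality gives the claim for $s$. For the size, apply the same bound to the cardinality of each data relation and take the sum. ∎

**Proof of Theorem 10.** The filter is correct by Proposition 7, and the first inequality holds because $K_{\varphi^d}(D)\subseteq\varphi^d(D)$. An exponent for the whole program is the maximum of the exponents for its rules. It therefore suffices to show $\mathrm{ex}(\varphi^d_\rho,b)\le\mathrm{ex}(K_\rho,b)+\varepsilon$ for each rule $\rho$. Write $f(b)=\mathrm{ex}(K_\rho,b)$.

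*A bound with slack.* Let $k\ge1$, $d\ge\max(w,r_w(k))$ and $\gamma=3\ell^2/k$. We claim that every normalised profile $b$ satisfies
$$\mathrm{ex}(\varphi^d_\rho,b)\le f(b+\gamma).\tag{1}$$
Let $0<\delta<1$, and let $m$ be so large that $wm^{1+\delta}+|C_0|\le m^2$. Suppose that $D$ meets $b+\delta$ at scale $m$, so that $|\Delta|\le m^2$. For a disjunct $q$, Lemma 12 gives databases with
$$s(D_N)\le c\cdot(m^N)^{b_s+\delta+2\ell^2/k}\qquad\text{for all }s\in S.$$
For large $N$, the database $D_N$ thus meets $b+\delta+\gamma$ at scale $m^N$. Since $|K_\rho(D_N)|\ge|q(D)|^N$, letting $N$ grow yields
$$|q(D)|\le m^{\mathrm{ex}_0(K_\rho,\,b+\delta+\gamma)}.$$
The number of disjuncts does not depend on $m$, so $\mathrm{ex}_0(\varphi^d_\rho,b+\delta)\le\mathrm{ex}_0(K_\rho,b+\delta+\gamma)$. Letting $\delta\to0$ proves (1).

*Removing the slack.* Consider $f$ on all profiles, normalised or not. It is finite and monotone. Substituting $m^\lambda$ for $m$ in Definition 3 shows that $f(\lambda b)=\lambda f(b)$ for $\lambda>0$. Moreover, $f(b+\eta)\to f(b)$ as $\eta\downarrow0$, because $f(b)\le f(b+\eta)\le\mathrm{ex}_0(K_\rho,b+2\eta)$.

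For $0<\eta<1$, every profile $b'$ sufficiently close to $b$ satisfies $(1-\eta)b\le b'\le b+\eta$. Then $(1-\eta)f(b)\le f(b')\le f(b+\eta)$. So $f$ is continuous on $\mathbb R_{\ge0}^S$, and uniformly continuous on $[0,\ell+2]^S$. Choose $k$ so large that $\gamma\le1$ and
$$f(b+\gamma)\le f(b)+\varepsilon\qquad\text{for all }b\in[0,\ell+1]^S,$$
simultaneously for all rules. By (1), the theorem holds for normalised profiles with entries at most $\ell+1$.

Larger entries can be lowered to $\ell+1$ without changing any exponent. Indeed, every statistic is $O((1+|D|)^\ell)$, so $|D|\le m^{1+\delta}$ implies $s(D)\le m^{\ell+1}$ for small $\delta$ and large $m$.

Finally, suppose that all entries of $b$ are at least $\beta$. Then $b+\gamma\le(1+\gamma/\beta)b$, and so $f(b+\gamma)\le f(b)+w\gamma/\beta$. Any $k\ge3w\ell^2/(\beta\varepsilon)$ suffices in this case. ∎

**Proof of Corollary 13.** Add a rule $\rho=\mathit{ans}(\boldsymbol x)\leftarrow p(\boldsymbol x)$ with distinct variables, and make $\mathit{ans}$ the only output predicate. The relevant matches of $\rho$ are the derived $p$-facts. For $K=\mathsf{Rel}$, the query $\varphi^d_\rho$ contains them by Proposition 7. The preceding proof bounds its exponent. ∎

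**Proof of Theorem 14.** By Theorem 10, choose $\varphi=\varphi^d$ with $\mathrm{ex}(\varphi,b)\le\mathrm{ex}(K,b)+\varepsilon/2$. As in the proof of Theorem 8, it suffices to compute a superset of $q(D)$ for every disjunct $q$. After moving quantifiers to the front and eliminating equalities, $q$ is a conjunctive query over data atoms, with free variables $X=\{x_1,\dots,x_r\}$.

A *polymatroid* is a monotone, submodular function $h$ on sets of variables of $q$ with $h(\emptyset)=0$. We write $h(Y\mid Z)=h(Y\cup Z)-h(Z)$. Each atom of $q$ and each statistic $s$ on its predicate give a constraint $h(Y\mid Z)\le b_s$. Here $Y$ contains the variables of the atom in the positions of $\boldsymbol x$ and $\boldsymbol y$, and $Z\subseteq Y$ contains the variable in the position of $\boldsymbol x$, if any. The size gives the constraint $h(Y)\le1$ for the set $Y$ of all variables of an atom.

Let $\kappa$ be the maximum of $h(X)$ over the polymatroids that satisfy these constraints. The PANDA algorithm [3, Theorem 1.7] computes a superset of $q(D)$ in time $(m+m^\kappa)\log^{O(1)}m$. It remains to show that $\kappa\le\mathrm{ex}(\varphi,b)$.

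Let $h$ attain the maximum, write $X_i=\{x_1,\dots,x_i\}$, and put
$$u_i(Y)=h(Y\mid X_{i-1})-h(Y\mid X_i)=h(x_i\mid X_{i-1})-h(x_i\mid Y\cup X_{i-1}).$$
By submodularity, $u_i$ is monotone in $Y$. Also $u_i(\emptyset)=0$, $u_i(Y)\le u_i(x_i)$ and $\sum_iu_i(x_i)=\kappa$. For $Z\subseteq Y$, telescoping gives
$$\sum_i\bigl(u_i(Y)-u_i(Z)\bigr)=h(Y\mid Z)-h(Y\mid Z\cup X)\le h(Y\mid Z).\tag{2}$$

Consider all tuples $(t_1,\dots,t_r)$ of bit strings, where $t_i$ has length $\lfloor u_i(x_i)\log_2m\rfloor$. For each tuple, map every variable $v$ to a constant outside $C_0$ that encodes $v$ together with the prefix of each $t_i$ of length $\lfloor u_i(v)\log_2m\rfloor$. Let $D$ consist of the images of all atoms of $q$. Then $|q(D)|\ge2^{-r}m^\kappa$.

Now consider a constraint $h(Y\mid Z)\le b_s$ of an atom. The values of $Y$ depend on at most the first $u_i(Y)\log_2m$ bits of each $t_i$. Since $|Z|\le1$, the value of $Z$ determines the first $\lfloor u_i(Z)\log_2m\rfloor$ of them. By (2), each value of $Z$ leaves at most $2^rm^{b_s}$ values for $Y$. Summing over the atoms gives $s(D)=O(m^{b_s})$ for all $s\in S$. Hence $\kappa\le\mathrm{ex}(\varphi,b)$. ∎

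## D Proofs for Section 6

**Proof of Proposition 15.** Consider the program
$$
\begin{aligned}
p(z,x,t)&\leftarrow \mathit{start}(z,x)\wedge u(t)\\
p(z',x',t)&\leftarrow p(z,x,t)\wedge f(z,x,y,z',x')\\
\mathit{out}(t)&\leftarrow p(\mathtt a,\mathtt a,t)
\end{aligned}
$$
We name the columns of $f$ after the variables in the second rule. The profile $b$ has entry $1$ for the size, and entry $1/2$ for the numbers of distinct values in columns $x'$ and $y$. It has entry $0$ for four maximal degrees: of $x$ given $y$, of $x$ given $x'$, of $z$ given $(y,x')$, and of $(z,x,y)$ given $(z',x')$.

*Upper bound.* Let $D$ meet $b+\delta$ at scale $m$, and let $k\ge1$. View each $f$-fact as a step from $(z,x)$ to $(z',x')$. Let $R$ be the set of pairs at which a walk of $k$ steps starts, and suppose that $R\neq\emptyset$. Fix one such walk for each pair, and draw a pair uniformly from $R$. This gives random facts $f(z_i,x_i,y_i,z_{i+1},x_{i+1})$ for $0\le i<k$. With entropy $H$ to base $m$, the statistics imply
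$$
\begin{aligned}
\log_m|R|=H(z_0,x_0)&\le H(z_i,x_i)+k\delta\\
&\le H(y_i,x_i,x_{i+1})+(k+1)\delta\\
&\le H(y_i)+H(x_{i+1}\mid x_i)+(k+2)\delta\\
&\le \tfrac12+H(x_{i+1})-H(x_i)+(k+4)\delta .
\end{aligned}
$$
The last step uses $H(x_i\mid x_{i+1})\le\delta$. Averaging over $i$ and using $H(x_k)\le\frac12+\delta$, we get
$$\log_m|R|\le\tfrac12+\tfrac1{2k}+(k+5)\delta .$$

At most $km^{k\delta}$ pairs reach $(\mathtt a,\mathtt a)$ in fewer than $k$ steps. Every $p$-fact in a relevant match combines such a pair, or a pair from $R$, with one of at most $m^{1+\delta}$ values of $t$. Each $p$-fact is the head of at most $1+m^\delta$ matches, and the body of at most one match of the last rule. Letting $\delta\to0$ gives $\mathrm{ex}(\mathsf{Rel},b)\le\frac32+\frac1{2k}$. This holds for every $k$.

*Lower bound.* Let $\varphi$ be correct, with at most $n\ge1$ data atoms per disjunct. Let $E$ consist of $\mathit{start}(z_0,x_0)$, $u(t)$ and the $n+1$ facts
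$$\alpha_i=f(z_i,x_i,y_i,z_{i+1},x_{i+1})\qquad(0\le i\le n),$$
where $z_{n+1}=x_{n+1}=\mathtt a$ and all other constants are distinct. Let $\mu$ be the only match of the first rule.

For every renaming $g$ that fixes $\mathtt a$, correctness requires $g(\mu)\in\varphi(g(E))$. This is witnessed by at most $n$ facts, so it remains true after deleting some $g(\alpha_j)$. By the box principle, there is one index $j$ that works for all points $g$ of arbitrarily large boxes.

Let $M\ge2$ be an integer and $m=M^{2n}$. For $c_0\in\{1,\dots,m\}$ and $c_1,\dots,c_{n+1}\in\{1,\dots,M\}$, choose a point $g$ of a sufficiently large such box as follows. The value $g(t)$ encodes $c_0$, and for $i\le j$:

- $g(z_i)$ encodes $(c_1,\dots,c_{n+1})$;
- $g(x_i)$ encodes $(c_1,\dots,c_i)$;
- $g(y_i)$ encodes $(c_1,\dots,c_{n+1})$ with $c_{i+1}$ omitted.

Constants with index greater than $j$ receive fixed values. Let $D$ be the union of $g(E\setminus\{\alpha_j\})$ over these points.

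All four degrees in $D$ are $1$. The columns $x'$ and $y$ have $O(M^n)=O(m^{1/2})$ values, and $|D|=O(m)$. The filter accepts all $M^{n+1}m$ matches $g(\mu)$. Hence $\mathrm{ex}(K_\varphi,b)\ge\frac32+\frac1{2n}$. ∎

**Proof of Proposition 16.** For $n\ge1$, let $I_n=\{\lambda_1,\dots,\lambda_L\}$ be the set of non-zero vectors of $\mathbb F_3^{n+1}$, where $L=3^{n+1}-1\ge8$. Put $S_j=\{i\in I_n\mid\lambda_j\cdot i\ne0\}$. Each $i$ lies in $2\cdot3^n\ge2L/3$ of these sets. Yet no $n$ of them cover $I_n$, since $n$ linear forms on $\mathbb F_3^{n+1}$ have a common non-zero root.

An *$n$-word* is a map $I_n\to\mathbb N$. We let constants encode numbers, words and tuples, and define two decidable built-ins:

- $\mathit{next}(x,y,j,j',t)$ holds if $x$ and $y$ are $n$-words for the same $n$, $j'=j+1\in\{1,\dots,L\}$, and $t=\langle n,\,x|_{S_{j'}},\,y|_{S_{j'}}\rangle$;
- $\mathit{last}(x,j)$ holds if $x$ is an $n$-word and $j=3^{n+1}-1$.

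The program is
$$
\begin{aligned}
p(x,y,0)&\leftarrow u(x)\wedge v(y)\\
p(x,y,j')&\leftarrow p(x,y,j)\wedge r(j',t)\wedge\mathit{next}(x,y,j,j',t)\\
\mathit{out}()&\leftarrow p(x,y,j)\wedge\mathit{last}(x,j)
\end{aligned}
$$

*Upper bound.* Relevant matches arise only from pairs of $n$-words whose $L$ associated $r$-facts are all present, and each such pair has $L+2$ of them. Let $D$ contain $m_{n,j}$ facts of the form $r(j,\langle n,\dots\rangle)$, and put $m_n=\sum_jm_{n,j}$.

Shearer's inequality [8] states that, if each coordinate lies in at least $c$ of some index sets, then the $c$-th power of the size of a relation is at most the product of the sizes of its projections to these sets. View a pair of $n$-words as a map $I_n\to\mathbb N^2$. By Shearer's inequality and the inequality of arithmetic and geometric means, the number of such pairs is at most
$$\Bigl(\prod_{j=1}^Lm_{n,j}\Bigr)^{3/(2L)}\le(m_n/L)^{3/2}.$$
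Since $L+2\le L^{3/2}$, we obtain $|\mathsf{Rel}(D)|\le\sum_nm_n^{3/2}\le|D|^{3/2}$.

*Lower bound.* Let $\varphi$ be correct, with at most $n\ge1$ data atoms per disjunct. For $n$-words $x$ and $y$, consider the database of $u(x)$, $v(y)$ and their $L$ associated $r$-facts. The filter must accept the only match of the first rule. It does so using at most $n$ of the $r$-facts, and the sets $S_j$ of these facts all miss some coordinate $i(x,y)$.

Apply the box principle to the $2L$ coordinates of $(x,y)$. For every $M$, it gives a box of side $M$ on which $i(x,y)$ has a constant value $i$. Fix all coordinates in this box except $x(i)$ and $y(i)$. Let $D$ contain the resulting $M$ facts $u(x)$, the $M$ facts $v(y)$, and the associated $r$-facts for all $j$ with $i\notin S_j$. These $r$-facts are the same for all pairs, so $|D|\le2M+L$. The filter accepts all $M^2$ matches of the first rule, which proves $\mathrm{wc}(K_\varphi,m)=\Omega(m^2)$. ∎
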